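# THE COST OF MOVING ALONG RANDOM DIRECTIONS: LOWER BOUNDS AND A CONVEX SPEEDUP FOR HYBRID FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hybrid method LMAO trains a low-rank adapter by backpropagation and moves the $d=mn$ base weights along Gaussian directions. Its convergence bound carries a factor $d$. We ask how much better use of the backward pass can help if the base weights still move in this way. For smooth nonconvex losses in high dimension, it cannot improve the rate. Finding an $\varepsilon$-stationary point takes $\Theta(dL\Delta/\varepsilon^2)$ directions, even with exact full gradients, unlimited memory, and arbitrary adapters of rank $r\le\min(m,n)/128$. For Lipschitz convex losses, it does help. With exact passes, rank-$r$ adapter gradients and one dense buffer, $\tilde O(d/\varepsilon+\min(m,n)/(r\varepsilon^2))$ directions suffice, where earlier methods use $O(d/\varepsilon^2)$. Under the same rank condition, and for $d\gtrsim\log(1/\varepsilon)$, the term $d/\varepsilon$ is necessary for methods whose expected loss never exceeds its initial value by more than $\varepsilon$. Without that stability requirement, we prove a lower bound of $\Omega(d/\varepsilon^{2/3})$ in high dimension.

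## 1 INTRODUCTION

LoRA (Hu et al., 2022) fine-tunes a weight matrix through a low-rank adapter $BA$. MeZO (Malladi et al., 2023) changes the whole matrix, but only along Gaussian directions regenerated from seeds. Zhang et al. (2026) combine the two in LMAO. Each iteration takes a gradient step on the adapter and a MeZO step on the base weights $W\in\mathbb R^{m\times n}$. Without sampling noise, and with smoothness constants of order $L$, their Theorem 4.9 gives $O(dL\Delta/\varepsilon^2)$ iterations to reach gradient norm $\varepsilon$. Here $d=mn$ and $\Delta$ is the initial loss gap.

Zeroth-order lower bounds do not show that this factor $d$ is necessary. They rely on each query returning one number, whereas an adapter gradient returns $r(m+n)$ numbers. By varying the adapter, a method can recover the whole gradient. It could then use that gradient to decide which random directions to follow, and how far.

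We study this possibility through *seeded methods*. They keep the way LMAO moves the base weights and are otherwise unrestricted. Table 1 gives the results, with $n\le m$.

Table 1: Number of Gaussian directions used by seeded methods. Lower bounds assume $r\le n/128$ and the dimension conditions of Theorems 4.4 and 4.8. The convex upper bound uses exact passes and one dense buffer. Stability is defined in Section 3.1.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Smooth nonconvex | $\Omega(dL\Delta/\varepsilon^2)$, new | $O(dL\Delta/\varepsilon^2)$, known |
| Lipschitz convex, stable methods | $\Omega(d/\varepsilon)$, new | $\tilde O(d/\varepsilon+n/(r\varepsilon^2))$, new |
| Lipschitz convex, all methods | $\Omega(d/\varepsilon^{2/3})$, new | as above |

The lower bounds share one cause. Over a period of order $d$ steps, a seeded method can travel along a narrow valley only about as far as it strays from the valley floor. The upper bound uses forward passes to remove this sideways error and backward passes to steer. An entropy inequality shows that the two operations do not undo each other.

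## 2 RELATED WORK

**Hybrid Fine-Tuning and Query Lower Bounds.** Zhang et al. (2026) and Ma et al. (2026) prove upper bounds for hybrid training. Xia & Yuan (2026) prove that $\Omega(dL\Delta/\varepsilon^2)$ exact function values are needed in high dimension, and Peng et al. (2026) give bounds in terms of the curvature trace. These results allow arbitrary query points but no gradients, so they neither imply nor follow from ours. Dorn et al. (2026) treat saddle problems with gradients in one fixed block of variables. Our nonconvex instance is a chain in the manner of Carmon et al. (2020a), and Xia & Yuan also put a gate in front of each link. Our second convex instance modifies the function of Nemirovski (1994). Its exponent $2/3$ also arises for ball oracles (Carmon et al., 2020b).

**Convex Optimization along Random Directions.** For Lipschitz convex losses, the two-point method uses $O(d/\varepsilon^2)$ directions (Shamir, 2017). Error feedback (Karimireddy et al., 2019) with projection onto a random line gives the same bound, although it sees exact gradients. We know of no better earlier bound for seeded methods in high dimension. Lower bounds for compressed communication (Huang et al., 2022; Islamov et al., 2025) concern zero-respecting algorithms and a worst-case compressor, which is a different model.

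**Tools from Sampling and Averaging.** Our algorithm builds on the proximal sampler (Lee et al., 2021) and its rejection implementation for Lipschitz potentials (Gopi et al., 2022). It also uses rejection sampling from shared randomness (Harsha et al., 2010) and double averaging (Nesterov & Shikhman, 2015). Our contribution is their combination, analyzed through the joint entropy of the weights and the gradient buffer.

## 3 METHODOLOGY

### 3.1 Preliminaries

The loss is $\mathcal L(W;A,B)=f(W+BA)$, and all passes are exact. We take $n\le m$ and translate the pretrained weights to $W_0=0$. Norms are Frobenius norms unless marked otherwise, and $\mathcal M_r$ is the set of matrices of rank at most $r$. The letters $c,C$ denote positive absolute constants.

**Seeded methods.** Let $Z_1,Z_2,\dots$ be independent standard Gaussian matrices, independent of $f$. Put
$$h=\max\{1,\lfloor d/30000\rfloor\},\qquad S_t=\operatorname{span}\{Z_i:\max(0,t-h)<i\le t\}.$$
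At step $t$, a *seeded method* does the following.

1. It adaptively queries points of $W_{t-1}+S_t+\mathcal M_r$. A query returns the germ of $f$ at the point, which includes the value and all derivatives that exist.
2. It chooses base weights $W_t\in W_{t-1}+S_t$ and a model $X_t\in W_t+\mathcal M_r$.

It starts from $X_0=0$ and outputs $X_T$. It may use unlimited memory, computation and private randomness, and it may know all the $Z_i$ in advance.

MeZO and LMAO are seeded for any step sizes, perturbation scale and adapter optimizer. An iteration with $N\le h$ directions counts as $N$ steps. Momentum over the last $h$ directions is also allowed.

**Stability.** A method is *$\varepsilon$-stable* on a class of losses if $\mathbb E f(X_t)\le f(0)+\varepsilon$ for every $t$ and every $f$ in the class.

### 3.2 Steering and Restoring

Algorithm 1 alternates two kinds of Gaussian steps. A steering step is biased toward a target computed from averaged gradients. A restoring step is biased toward low loss, using forward passes only. Both biases come from accepting or rejecting directions.

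For a small absolute constant $c_1\le1/8$ and a large one $C_1\ge2$, set
$$\lambda=c_1\varepsilon,\quad \ell=\Big\lceil C_1\log\frac{2d}{\lambda}\Big\rceil,\quad \tau=\frac{\lambda}{d\ell},\quad a=\min\Big\{\frac{\tau}{10^4\ell},\frac{r\lambda^2}{n}\Big\},\quad s=\sqrt{a\tau}. \tag{1}$$
Let $\Pi$ be projection onto the unit ball. Each occurrence of $\Xi$ is a fresh private sample from $\mathcal N(0,I/d)$.

**Algorithm 1** Steering and restoring

```
 1: W ← 0;  D ← aΞ
 2: repeat J = ⌈log(1/λ)/a⌉ times
 3:     Θ ← Π(−D/λ)
 4:     W ← W + (1−a)s · Tilt(Z ↦ a⟨Θ−W, Z⟩ / ((1−a)s))    ▷ steer
 5:     W ← W + s · Tilt(Z ↦ −f(W+sZ)/τ)                   ▷ forward passes
 6:     A ← r distinct uniformly random rows of I_n
 7:     G ← (n/r) ∇_B 𝓛(W; A, 0) A + Ξ                     ▷ one backward pass
 8:     D ← (1−a)D + aG
 9: return W

10: function Tilt(φ)
11:     take the next 8ℓ+1 directions Z⁰, Z¹, …
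12:     for i = 1, …, 8ℓ
13:         with probability min{1, exp(φ(Zⁱ) − φ(Z⁰) − 1)} return Zⁱ
14:     return 0
```

This is a seeded method with $X_t=W_t$. Each step either leaves $W$ unchanged or moves it along the current direction. Where $f$ is not differentiable, line 7 may use any subgradient.

## 4 THEORY

We consider two classes of losses.

**Assumption 4.1 (Smooth).** *$\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.*

**Assumption 4.2 (Convex).** *$f$ is convex and $1$-Lipschitz, and attains its minimum $f^*$ at some $X^*$ with $\|X^*\|\le1$.*

For Lipschitz constant $M$ and radius $R$, replace $\varepsilon$ by $\varepsilon/(MR)$. Assumption 4.1 implies the first and third smoothness conditions of Zhang et al. Their second condition is global smoothness in $(A,B)$. We do not impose it, since smoothness of $f$ gives it only on bounded sets.

**The speed limit.** Let $V$ be the span of $k\le h$ further independent Gaussian matrices. Let $y(X)\in\mathbb R^k$ be the orthonormal coordinates of the projection of $X$ onto $V$, and let $\rho(X)=\operatorname{dist}(X,V)$.

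*Epoch $j$* consists of steps $(j-1)h+1,\dots,jh$. Let $S^{(j)}$ be the span of the at most $2h$ directions available during it. All queries and models of the epoch, and also $X_{(j-1)h}$, lie in
$$\mathcal R_j=W_{(j-1)h}+S^{(j)}+\mathcal M_r .$$

**Lemma 4.3 (Speed limit).** *Let $d\ge30000$ and $r\le n/128$. For each $j$ there is an event, depending only on $V$ and the directions and of probability at least $1-3e^{-d/20000}$, on which*
$$\|y(X)-y(X')\|\le\tfrac12\big(\rho(X)+\rho(X')\big)\qquad\text{for all }X,X'\in\mathcal R_j. \tag{2}$$
*On this event there is an anchor $o_j\in\mathbb R^k$, determined by $V$ and $\mathcal R_j$, such that*
$$\|y(X)-o_j\|\le\rho(X)\qquad\text{for all }X\in\mathcal R_j. \tag{3}$$

**Nonconvex losses.** We build a chain whose next link is visible only close to $V$. By (3), an epoch then uncovers only one link.

**Theorem 4.4.** *Let $r\le n/128$, $\Lambda=L\Delta/\varepsilon^2\ge C$, $Q\ge1$ and $d\ge C\Lambda\log(\Lambda Q)$. Suppose a seeded method makes at most $Q$ queries and, for every $f$ satisfying Assumption 4.1, achieves $\|\nabla f(X_T)\|\le\varepsilon$ with probability at least $2/3$. Then $T\ge c\,dL\Delta/\varepsilon^2$.*

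The bound is tight. The step $W\leftarrow W-\langle\nabla f,Z\rangle Z/(L(d+2))$ lowers the expected loss by at least $\|\nabla f\|^2/(2L(d+2))$. Stopping at a random time therefore gives $T=O(d\Lambda)$ (Nesterov & Spokoiny, 2017).

The update rule is responsible for the factor $d$. With $A$ as in line 6, the merged adapter step $W\leftarrow W-L^{-1}\nabla f(W)A^\top A$ lowers the expected loss by at least $r\|\nabla f\|^2/(2nL)$ (cf. Malinovsky et al., 2024). That method is not seeded, and it uses a factor of order $mr$ fewer steps.

**Convex losses.** We first identify what Tilt samples.

**Lemma 4.5 (Tilting).** *If $\varphi$ is $1/(4\sqrt\ell)$-Lipschitz, the output of $\mathrm{Tilt}(\varphi)$ is within total variation $Ce^{-\ell}$ of the density proportional to $\exp(\varphi(Z)-\|Z\|^2/2)$.*

Let $\nu$ be the density of $\mathcal N(0,s^2I)$, and define
$$\Phi(P)=-\tau\log\mathbb E\,e^{-f(P+sZ)/\tau},\qquad p(Y\mid P)=\nu(Y-P)\,e^{(\Phi(P)-f(Y))/\tau}.$$
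With exact tilting, Algorithm 1 becomes the following chain, started from $Y_0=0$ and $D_0=a\Xi$:
$$\begin{aligned}
&U_t\sim\mathcal N(Y_t,s^2I),\qquad \Theta_t=\Pi(-D_t/\lambda),\qquad P_t=(1-a)U_t+a\Theta_t,\\
&Y_{t+1}\sim p(\cdot\mid P_t),\qquad D_{t+1}=(1-a)D_t+aG_t .
\end{aligned}\tag{4}$$
Here $P_t$ and $Y_{t+1}$ are the weights after lines 4 and 5, and $G_t$ is the estimate of line 7 at $Y_{t+1}$. The point $U_t$ appears only in the analysis.

**Lemma 4.6 (Descent).** *Under Assumption 4.2, the chain (4) satisfies $\Pr(\|Y_t\|>6)\le e^{-\ell}$ and*
$$\max\{\mathbb Ef(Y_t),\mathbb Ef(P_t)\}-f^*\le(1-a)^t\big(f(0)-f^*\big)+C\lambda\qquad\text{for all }t.$$

**Theorem 4.7.** *Let $1\le r\le n$ and $0<\varepsilon\le1$. Under Assumption 4.2, Algorithm 1 is $\varepsilon$-stable and achieves $\mathbb Ef(X_T)-f^*\le\varepsilon/3$ with*
$$T=O\!\left(\Big(\frac d\varepsilon+\frac n{r\varepsilon^2}\Big)\log^4\frac{2d}{\varepsilon}\right).$$
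*In particular, $f(X_T)-f^*\le\varepsilon$ with probability at least $2/3$.*

**Theorem 4.8.** *Let $r\le n/128$ and $\varepsilon\le c$. Suppose a seeded method, with any number of queries, achieves $f(X_T)-f^*\le\varepsilon$ with probability at least $2/3$ for every $f$ satisfying Assumption 4.2.*

*(a) If the method is $\varepsilon$-stable and $d\ge C\log(1/\varepsilon)$, then $T\ge cd/\varepsilon$. This holds even if the method is told $f$.*

*(b) If $d\ge C\varepsilon^{-2}\log(1/\varepsilon)$, then $T\ge cd/\varepsilon^{2/3}$.*

Thus, for large $d$, $1\le r\le n/128$ and $1/(mr)\le\varepsilon\le c$, stable seeded methods have complexity $\tilde\Theta(d/\varepsilon)$. In this range, adapter gradients do as well as full gradients, up to logarithms. All proofs are in the appendix.

## 5 CONCLUSION

In the high-dimensional smooth nonconvex setting, no seeded method improves the order of LMAO's noiseless rate. An improvement must change how the base weights move. For Lipschitz convex losses, the backward pass reduces the coefficient of $d$ from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, up to logarithms.

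We have not closed the gap between $d/\varepsilon^{2/3}$ and $d/\varepsilon$ for methods that allow large loss spikes. Algorithm 1 also needs exact loss values and a dense buffer, so it does not share LMAO's memory footprint. Whether its rate is attainable with adapter-sized memory is open.

## APPENDIX

## A COMPLEXITY ANALYSIS

### A.1 Conventions and Standard Facts

In each lower bound we draw $f$ at random and bound the average success probability. Shorter runs are padded with idle steps. We identify matrices with vectors in $\mathbb R^d$ and use the following facts.

- **(F1) Gaussian concentration.** If $\varphi$ is $\kappa$-Lipschitz and $\mathbb E\varphi(Z)=0$, then $\mathbb Ee^{u\varphi(Z)}\le e^{u^2\kappa^2/2}$. Hence $\Pr(\varphi(Z)>u)\le e^{-u^2/(2\kappa^2)}$ for $u>0$.
- **(F2) Singular values** (Davidson & Szarek, 2001). A $d\times q$ standard Gaussian matrix with $q\le d$ has expected operator norm at most $\sqrt d+\sqrt q$. With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt q+u$ of $\sqrt d$.
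- **(F3) Gaussian width** (Gordon, 1988). For such a matrix $\mathcal G$ and a set $\mathcal K$ of unit vectors in $\mathbb R^d$, we have $\mathbb E\sup_{Y\in\mathcal K}\|\mathcal G^\top Y\|\le\sqrt q+\mathbb E\sup_{Y\in\mathcal K}\langle Z,Y\rangle$.
- **(F4) Spherical caps** (Ball, 1997). If $v$ is uniform on the unit sphere of $\mathbb R^b$ and $e$ is a fixed unit vector, then $\Pr(\langle v,e\rangle\ge u)\le \exp(-bu^2/2)$ for $0\le u<1$.
- **(F5) Log-concavity** (Prékopa, 1973). Marginals of log-concave functions are log-concave.

### A.2 Proof of Lemma 4.3

*Proof.* Let the columns of $\mathcal U$ and $\mathcal Z$ be the Gaussian generators of $V$ and $S^{(j)}$, divided by $\sqrt d$. The matrix $[\mathcal U,\mathcal Z]$ has at most $3h\le d/10^4$ columns. For unit $Y\in\mathcal M_{2r}$ we have $\langle Z,Y\rangle\le\sqrt{2r}\|Z\|_{\rm op}$. The width in (F3) is therefore at most $\sqrt{2r}(\sqrt m+\sqrt n)\le\sqrt d/4$.

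Apply (F1)–(F3) with $u=\sqrt d/100$. With probability at least $1-3e^{-d/20000}$, the singular values of $[\mathcal U,\mathcal Z]$ lie in $[0.98,1.02]$, and
$$\|[\mathcal U,\mathcal Z]^\top Y\|\le0.27\|Y\|\qquad\text{for all }Y\in\mathcal M_{2r}.$$
The singular value bounds give $\|\mathcal U^\top\mathcal Z\|_{\rm op}\le0.05$.

Take $E=\mathcal Zw+Y$ with $Y\in\mathcal M_{2r}$, and put $\beta^2=\|w\|^2+\|Y\|^2$. Then
$$\|E\|^2\ge0.96\|w\|^2+\|Y\|^2-0.54\|w\|\|Y\|\ge0.69\beta^2,$$
$$\|y(E)\|\le\frac{\|\mathcal U^\top E\|}{0.98}\le\frac{0.05\|w\|+0.27\|Y\|}{0.98}\le0.29\beta .$$
So $\|y(E)\|^2\le\|E\|^2/5$, which is equivalent to $\|y(E)\|\le\rho(E)/2$. Any difference of two points of $\mathcal R_j$ has the form $E$. Since $\rho$ is a seminorm, (2) follows.

Choose $X^i\in\mathcal R_j$ with $\rho(X^i)\to\inf_{\mathcal R_j}\rho$. By (2), the sequence $y(X^i)$ is bounded. Let $o_j$ be a limit point. Passing to the limit in (2) gives (3). ∎

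### A.3 Proof of Theorem 4.4

*Proof.* **The instance.** Fix $K\ge2$, and let $b=\lceil5\log(10K(Q+2))\rceil$ and $k=Kb$. Split $y(X)$ into blocks $y_1,\dots,y_K\in\mathbb R^b$. Draw independent uniform unit vectors $v_i\in\mathbb R^b$. Define
$$\chi(t)=(1-4t^2)_+^2,\qquad\sigma(t)=e^{-t^2/8},\qquad t_i=\|y_i-v_i\|,\qquad p_i=\chi(t_i),\qquad\pi_i=\prod_{l<i}p_l .$$
With $q_i=(1-p_i)\sigma(t_i)$, set $\Psi_{K+1}=0$ and $\Psi_i=q_i+p_i\Psi_{i+1}$. Each $\Psi_i$ lies in $[0,1]$. The instance is
$$F(X)=\tfrac12\rho^2+\sum_{i=1}^K\Big[\tfrac12(\|y_i\|-1)_+^2-2p_i\Big]-\chi(2\rho)\Psi_1 .$$
It satisfies $F(0)-\inf F\le2K+1\le3K$.

On $[0,1/2]$ we have $\chi'(t)^2=256t^2\chi(t)$ and $4t^2\le1-\chi(t)\le8t^2$. Hence, for all $t\ge0$,
$$32\chi(1-\chi)\le(\chi')^2\le64(1-\chi). \tag{5}$$

**Smoothness.** The gradient of $F$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. The functions $p_i$ and $q_i$ have uniformly bounded Hessians. By (5), their gradients have norm at most $9\sqrt{1-p_i}$. Moreover,
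$$\nabla_{y_i}\Psi_1=\pi_i(\nabla q_i+\Psi_{i+1}\nabla p_i),\qquad\sum_i\pi_i(1-p_i)\le1 .$$
Thus $\|\nabla\Psi_1\|\le C$, and the same argument applies to every $\Psi_i$.

The diagonal blocks of $\nabla^2\Psi_1$ have bounded operator norm. The blocks above the diagonal have total squared Frobenius norm
$$\sum_i\pi_i^2\|\nabla p_i\|^2\|\nabla\Psi_{i+1}\|^2\le C.$$
The factor $\chi(2\rho)$ has bounded value, gradient and Hessian. The remaining terms act on orthogonal blocks and have bounded Hessians. So $F$ is $L_0$-smooth for an absolute constant $L_0$.

**Small gradients occur only at the end of the chain.** We claim that
$$\|\nabla F(X)\|\le1/200\quad\Longrightarrow\quad p_i\ge1/2\ \text{ for all }i. \tag{6}$$
Assume the left side. Since $\partial_\rho F\ge\rho$, we have $\rho\le1/200$, and so $\chi(2\rho)\ge1/2$.

For $t_i>0$, differentiate in block $i$ along $(y_i-v_i)/t_i$. The coefficient of $|\chi'(t_i)|$ in this derivative is $2+\chi(2\rho)\pi_i(\Psi_{i+1}-\sigma(t_i))\ge1$. Therefore
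$$\|\nabla_{y_i}F\|\ge\frac{(\|y_i\|-1)_+^2}{\|y_i\|+1}+|\chi'(t_i)|+\tfrac12\pi_i(1-p_i)|\sigma'(t_i)| . \tag{7}$$
For $t_i=0$ the right side vanishes. By (5) and (7), $32\sum_ip_i(1-p_i)\le200^{-2}$.

Suppose $i$ is the first index with $p_i<1/2$. Then $\pi_i\ge1-\sum_{l<i}(1-p_l)\ge1/2$, and $t_i>1/4$. If $t_i\le3$, then $|\sigma'(t_i)|\ge1/17$, so the last term of (7) is at least $1/136$. If $t_i>3$, then $\|y_i\|>2$, so the first term is at least $1/3$. Both cases contradict the assumption, which proves (6).

**One link per epoch.** Let $T=(K-1)h$. Fix $V$, the directions and the private randomness so that Lemma 4.3 holds in every epoch. Obtain $F_j$ from $F$ by replacing $\Psi_{j+1}$ and all $p_i$ with $i>j$ by zero. It depends only on $v_1,\dots,v_j$.

Consider the auxiliary run in which epoch $j$ is answered using $F_j$. In this run, $o_j$ depends only on $v_1,\dots,v_{j-1}$. The queries and models of epoch $j$ depend only on $v_1,\dots,v_j$.

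For fixed $w$, the event $\|w-v_i\|\le3/4$ forces $w\ne0$ and $\langle v_i,w/\|w\|\rangle\ge\sqrt7/4$. By (F4), it has probability at most $e^{-b/5}$. A union bound over at most $K(Q+2)$ events shows that both of the following hold with probability at least $9/10$.

1. For each $j<K$, block $j$ of $o_j$ is at distance more than $3/4$ from $v_j$.
2. Every query in epoch $j$ has $t_i>3/4$ for all $i>j$, and the output has $t_K>3/4$.

Take a query in epoch $j$. Near it, $p_i=0$ for all $i>j$. If $\rho>1/4$, then $\chi(2\rho)=0$ nearby. If $\rho\le1/4$, then (3) and item 1 give $t_j>1/2$, so $p_j=0$ nearby. In both cases $\Psi_{j+1}$ has no effect, and $F=F_j$ near the query.

By induction on the queries, the true run equals the auxiliary run. Its output has $p_K=0$, so $\|\nabla F(X_T)\|>1/200$ by (6).

**Scaling.** Seeded methods are invariant under rescaling. Put $\theta=200L_0\varepsilon/L$, $K=\lfloor\Lambda/(120000L_0)\rfloor$ and $f(X)=(L\theta^2/L_0)F(X/\theta)$. Then $f$ satisfies Assumption 4.1, and $\|\nabla f(X)\|\le\varepsilon$ exactly when $\|\nabla F(X/\theta)\|\le1/200$.

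The hypotheses give $K\ge2$, $Kb\le h$ and $3Ke^{-d/20000}\le1/10$. So the success probability after $(K-1)h\ge cd\Lambda$ steps is at most $1/5$. ∎

### A.4 Proof of Lemma 4.5

*Proof.* Adding a constant to $\varphi$ changes nothing, so assume $\mathbb E\varphi(Z)=0$. Let $E=\{|\varphi|\le1/2\}$. By (F1), $\Pr(Z\notin E)\le2e^{-2\ell}$. Hence all $8\ell+1$ draws lie in $E$, except with probability $Ce^{-\ell}$.

Condition on this event and on $Z^0$. The acceptance probability is proportional to $e^{\varphi(Z^i)}$ and lies in $[e^{-2},1]$. So some draw is accepted, except with probability $(1-e^{-2})^{8\ell}\le e^{-\ell}$. The accepted draw has the target law conditioned on $E$.

Finally, $\mathbb Ee^{\varphi}\ge1$. By Cauchy–Schwarz and (F1), the target mass of $E^c$ is at most $(\mathbb Ee^{2\varphi})^{1/2}\Pr(Z\notin E)^{1/2}\le Ce^{-\ell}$. ∎

### A.5 Proof of Lemma 4.6

*Proof.* **The smoothed loss.** The function $\Phi$ is $1$-Lipschitz, and it is convex by (F5). Differentiating under the expectation gives $\nabla\Phi(P)=\int\nabla f(Y)\,p(Y\mid P)\,dY$. The subgradient inequality and Jensen's inequality give, respectively, the first two bounds in
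$$f-a/2\le\Phi\le f+s\sqrt d\le f+\lambda . \tag{8}$$

Write $\omega=n/r$. Since $\nabla_B\mathcal L(W;A,0)=\nabla f(W)A^\top$, we have
$$\mathbb E[G_t\mid P_t,D_t]=\nabla\Phi(P_t),\qquad\mathbb E\|G_t\|^2\le\omega+1\le2\omega,\qquad\mathbb E\|D_t\|^2\le2\omega. \tag{9}$$
The last bound follows by induction and convexity of the squared norm.

**Boundedness.** For any matrix $v$, completing the square gives
$$\mathbb E\big[e^{\langle v,Y_{t+1}-P_t\rangle}\mid P_t\big]=e^{s^2\|v\|^2/2+(\Phi(P_t)-\Phi(P_t+s^2v))/\tau}\le e^{a\tau\|v\|^2/2+a\|v\|}.$$
Since $\|\Theta_t\|\le1$, it follows that
$$\mathbb Ee^{\langle v,Y_{t+1}\rangle}\le e^{2a\|v\|+a\tau\|v\|^2}\,\mathbb Ee^{\langle(1-a)v,Y_t\rangle}.$$
By induction, $\mathbb Ee^{\langle v,Y_t\rangle}\le e^{2\|v\|+\tau\|v\|^2}$ for all $v$. Apply the Chernoff bound on a $1/2$-net of the unit sphere with at most $5^d$ points. Since $1/(4\tau)\ge2d\ell$,
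$$\Pr\big(\|Y_t\|>4+2u\big)\le5^de^{-u^2/(4\tau)}\le e^{-\ell u^2}\qquad(u\ge1).$$
This proves the tail bound. It also shows that $Y_t$, $U_t$ and $P_t$ have second moments at most $C$.

**The steering step.** Define
$$\psi(D)=\min_{\|\Theta\|\le1}\Big\{\langle D,\Theta-X^*\rangle+\frac\lambda2\|\Theta\|^2\Big\}.$$
Then $-2\|D\|\le\psi(D)\le\lambda/2$. The gradient $\nabla\psi(D)=\Pi(-D/\lambda)-X^*$ is $1/\lambda$-Lipschitz. Using $\langle D_t,\Theta_t-X^*\rangle\le\psi(D_t)$, we obtain
$$\psi(D_{t+1})\ge(1-a)\psi(D_t)+a\langle G_t,\Theta_t-X^*\rangle-\frac{a^2}{2\lambda}\|G_t-D_t\|^2 .$$
The tangent plane of $\Phi$ at $P_t$, evaluated at $U_t$ and at $X^*$, gives
$$\Phi(P_t)\le(1-a)\Phi(U_t)+a\Phi(X^*)+a\langle\nabla\Phi(P_t),\Theta_t-X^*\rangle .$$
Let $\Gamma_t=\mathbb E[\Phi(U_t)-\Phi(X^*)-\psi(D_t)]$. Subtract the two inequalities and take expectations. The inner products cancel by (9), and $a\omega\le\lambda^2$, so
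$$\Gamma_{t+1}\le(1-a)\Gamma_t+4a\lambda+\mathbb E\Phi(U_{t+1})-\mathbb E\Phi(P_t). \tag{10}$$

**The cost of the noise.** We bound the last difference in (10) by a telescoping term. Let $\mathcal H$ denote differential entropy, and put $H_t=\mathcal H(U_t,D_t)$.

By (8), $p(Y\mid P)\le\nu(Y-P)e^{(\lambda+\|Y-P\|)/\tau}$, which is uniformly bounded. Both $U_t$ and $D_t$ contain fresh Gaussian noise. Hence each tuple below has a bounded density and a finite second moment, and its entropy is finite.

Apply the chain rule in two orders, and use Gibbs' inequality with the density $P\mapsto\nu(Y_{t+1}-P)$:
$$\begin{aligned}\mathcal H(P_t,D_t)-\mathbb E\log p(Y_{t+1}\mid P_t)&=\mathcal H(P_t,Y_{t+1},D_t)\\&\le\mathcal H(Y_{t+1},D_t)-\mathbb E\log\nu(Y_{t+1}-P_t).\end{aligned}$$
By the definition of $p$, this says
$$\mathbb Ef(Y_{t+1})-\mathbb E\Phi(P_t)\le\tau\big[\mathcal H(Y_{t+1},D_t)-\mathcal H(P_t,D_t)\big]. \tag{11}$$
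The same argument with the density $Y\mapsto p(Y\mid U_{t+1})$ gives
$$\begin{aligned}\mathcal H(Y_{t+1},D_{t+1})-\mathbb E\log\nu(U_{t+1}-Y_{t+1})&=\mathcal H(U_{t+1},Y_{t+1},D_{t+1})\\&\le H_{t+1}-\mathbb E\log p(Y_{t+1}\mid U_{t+1}),\end{aligned}$$
that is,
$$\mathbb E\Phi(U_{t+1})-\mathbb Ef(Y_{t+1})\le\tau\big[H_{t+1}-\mathcal H(Y_{t+1},D_{t+1})\big]. \tag{12}$$

Given $D_t$, the point $P_t$ is a translate of $(1-a)U_t$. Thus
$$\mathcal H(P_t,D_t)=H_t+d\log(1-a).$$
The pair $(A,\Xi)$ used in $G_t$ is independent of $(Y_{t+1},D_t)$. Given this pair and $Y_{t+1}$, the buffer $D_{t+1}$ is a translate of $(1-a)D_t$. Conditioning cannot increase entropy, so
$$\mathcal H(Y_{t+1},D_{t+1})\ge\mathcal H(Y_{t+1},D_t)+d\log(1-a).$$
Adding (11) and (12), and using $-\log(1-a)\le2a$, we get
$$\mathbb E\Phi(U_{t+1})-\mathbb E\Phi(P_t)\le\tau(H_{t+1}-H_t)+4a\tau d . \tag{13}$$

**Conclusion.** The vector $(U_t,D_t)$ has dimension $2d$ and second moment at most $Cd$, so $H_t\le Cd$. Conditioning on everything except its two fresh Gaussian terms gives
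$$H_t\ge\frac d2\log(2\pi es^2)+\frac d2\log\frac{2\pi ea^2}d\ge-Cd\ell .$$
Hence $|\tau H_t|\le C\lambda$. Combining (10) and (13),
$$\Gamma_{t+1}-\tau H_{t+1}\le(1-a)(\Gamma_t-\tau H_t)+Ca\lambda .$$
Therefore $\Gamma_t\le(1-a)^t\Gamma_0+C\lambda$.

By (8) and the bounds on $\psi$, we have $\Gamma_0\le f(0)-f^*+C\lambda$ and $\mathbb Ef(U_t)-f^*\le\Gamma_t+C\lambda$. Finally, $\mathbb Ef(Y_t)\le\mathbb Ef(U_t)$ by Jensen's inequality, and $\mathbb Ef(P_t)\le\mathbb Ef(U_t)+a\,\mathbb E\|\Theta_t-U_t\|\le\mathbb Ef(U_t)+C\lambda$. ∎

### A.6 Proof of Theorem 4.7

*Proof.* The algorithm takes $T=2(8\ell+1)J$ steps, which has the stated order by (1).

The function tilted in line 5 has Lipschitz constant at most $s/\tau=\sqrt{a/\tau}$. If $\|W\|\le6$, the one in line 4 has Lipschitz constant at most $7a/((1-a)s)\le14\sqrt{a/\tau}$. Both are at most $1/(4\sqrt\ell)$. By Lemma 4.5 and the tail bound of Lemma 4.6, we can couple the algorithm with (4), round by round, so that they agree except with probability $CJe^{-\ell}$.

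On every run, $f(W_t)-f^*\le1+s\sum_{i\le T}\|Z_i\|$. By Cauchy–Schwarz, the failure event contributes at most
$$(1+sT\sqrt d)\,(CJe^{-\ell})^{1/2}$$
to $\mathbb Ef(W_t)-f^*$. Since $J$ and $T$ are polynomial in $d$, $1/\lambda$ and $\ell$, this is at most $\lambda$ when $C_1$ is large enough.

Outside the failure event, the weights after each step equal one of $Y_j,P_j,Y_{j+1}$, where $j$ is the current round. Which one depends on the acceptance times. All three are within $\|P_j-Y_j\|+\|Y_{j+1}-P_j\|$ of $Y_j$, and this sum is at most $s\sum\|Z_i\|$ over the directions of round $j$. That bound has expectation at most $C\ell s\sqrt d\le C\lambda$.

Lemma 4.6 now gives $\mathbb Ef(W_t)\le f(0)+C\lambda$ for every $t$. Since $f(0)-f^*\le1$ and $(1-a)^J\le\lambda$, it also gives $\mathbb Ef(W_T)-f^*\le C\lambda$. Choose $c_1$ so that $C\lambda\le\varepsilon/3$, and apply Markov's inequality. ∎

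### A.7 Proof of Theorem 4.8

*Proof of (a).* Take $k=1$ and
$$f(X)=\tfrac12\rho(X)+4\varepsilon\,|y(X)-1| .$$
This satisfies Assumption 4.2, with $f^*=0$ and $f(0)=4\varepsilon$. Stability gives $\mathbb E\rho(X_t)\le10\varepsilon$ for all $t$.

Suppose $T=Kh$ with $K=\lfloor1/(30\varepsilon)\rfloor$. With probability at least $5/6$, inequality (2) holds in all $K$ epochs. In that case $|y(X_T)|\le\sum_{j=1}^K\rho(X_{jh})$. Success requires $y(X_T)\ge3/4$. Both events occur together with probability at least $1/2$. Hence
$$\frac38\le\sum_{j=1}^K\mathbb E\rho(X_{jh})\le10\varepsilon K\le\frac13,$$
a contradiction. The argument does not use what the method knows about $f$. ∎

*Proof of (b).* Let $k=h$, $K=\lfloor(30\varepsilon)^{-2/3}\rfloor$ and $\gamma=K^{-3/2}/10$. Draw independent uniform unit vectors $v_1,\dots,v_K\in\mathbb R^k$. Define
$$g_i(X)=\langle v_i,y(X)\rangle-i\gamma+2(K-i)\rho(X),\qquad F_j(X)=\max\Big\{\frac1{4K}\max_{i\le j}g_i(X),\ \|X\|-2\Big\},$$
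and let $F=F_K$. Each $g_i$ is convex and $2K$-Lipschitz, so $F$ is convex and $1$-Lipschitz. Since $F(0)<0$, its minimizers have norm less than $2$. For $\|X\|>4$, every $F_j(X)$ equals $\|X\|-2$.

Let $T=(K-1)h$, and consider the auxiliary run that answers epoch $j$ using $F_j$. Its anchor $o_j$ is independent of $v_j,\dots,v_K$. Since $K^3\le\varepsilon^{-2}$, the dimension hypothesis and (F4) show that the following hold together with probability at least $4/5$.

1. Lemma 4.3 holds in every epoch.
2. $|\langle v_i,o_j\rangle|\le\gamma\|o_j\|/20$ for all $i\ge j$.
3. $|\langle v_i,v_j\rangle|\le1/(2K)$ for all $i\ne j$.

Take $X\in\mathcal R_j$ with $\|X\|\le4$. By (3), $\|o_j\|\le\|y(X)\|+\rho(X)\le4\sqrt2<6$. Hence $|\langle v_i,y(X)\rangle|\le0.3\gamma+\rho(X)$ for all $i\ge j$. For $i>j$ this gives
$$g_i(X)-g_j(X)\le0.6\gamma+2\rho(X)-(i-j)\big(\gamma+2\rho(X)\big)<0 .$$
Thus $F=F_j$ near every point of $\mathcal R_j$, and the true run equals the auxiliary run.

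For the same $X$ and $j\le K-1$, we also have $g_j(X)\ge-0.3\gamma-j\gamma+\rho(X)\ge-K\gamma$. Points with $\|X\|>4$ have positive loss. So $F(X_T)\ge-0.025K^{-3/2}$.

Now let $\bar X\in V$ have coordinates $-\sum_iv_i/\|\sum_iv_i\|$. By item 3, $\langle v_i,y(\bar X)\rangle\le-1/\sqrt{6K}$ for every $i$. Hence $F(\bar X)\le-0.1K^{-3/2}$, and the output has gap at least $0.075K^{-3/2}$.

Finally, rescale to $f(X)=F(2X)/2$, which satisfies Assumption 4.2. With probability at least $4/5$, the gap after $(K-1)h\ge cd/\varepsilon^{2/3}$ steps is at least $0.0375K^{-3/2}>\varepsilon$. ∎
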